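\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\mmse}{mmse}

\title{Exact Exponents of Norm-Aware Hashing for\\ Maximum Inner Product Search in Logarithmic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yan et al.\ showed that hashing for maximum inner product search (MIPS) probes fewer items when the dataset is first split by norm. We determine how few items can be probed, in the worst case and at constant recall, by any hash index that may depend on all the norms in the dataset but not on the directions. For every code length $L=O(d)$, and for every space budget $e^{O(d)}$, we give the optimum as an explicit function of the norms, up to a factor $e^{o(d)}$. We assume $n=e^{O(d)}$ items whose norms exceed the search threshold by at least a fixed factor, and we do not count the time to evaluate hash functions. The exponents are thus exact for $d=\Theta(\log n)$, and norm ranging with spherical caps attains them. The lower bounds come from a new sharp inequality that compares how often two arbitrary subsets of the sphere realize two different inner products. It also gives the exact exponential trade-off between the collision probabilities of spherical and Euclidean LSH, for every approximation factor, in the regime left open by O'Donnell, Wu and Zhou.
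\end{abstract}

\section{Introduction}

In maximum inner product search (MIPS), we store items $x_1,\dots,x_n\in\R^d$ and look for one that maximizes $q^\top x_i$ for a unit query $q$. Hashing methods address a threshold version of the problem. An item is \emph{near} if $q^\top x_i\ge S_0$ and \emph{far} if $q^\top x_i\le cS_0$, where $S_0>0$ and $0<c<1$. The index should probe each near item with constant probability, and should probe few far items.

Shrivastava and Li~\cite{sl} and Neyshabur and Srebro~\cite{ns} designed hash functions whose guarantees depend on the largest norm in the dataset. Yan et al.~\cite{yan} observed that this is wasteful when the norms have a long tail. Their {\sc range-lsh} hashes each range of norms separately, and it probes far fewer items at the same code length and recall. This raises the question of where such improvements end. Given the norms, the dimension and the code length, how few items can be probed?

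Existing lower bounds do not settle this question. When the code has a constant number of bits per dimension, or when $d=\Theta(\log n)$, the relevant collision probabilities are $e^{-\Theta(d)}$. Bounds based on random noise~\cite{owz,chr} exclude this regime. Bounds based on isoperimetry~\cite{kl,icw} cover it, but they take the far items to be independent of the query. They do not capture items that lie just below the threshold $cS_0$.

We answer the question for \emph{norm-aware} indexes, whose hash functions and probing rule may depend on all the norms $u_i=\|x_i\|$ but are chosen independently of the directions. Let $n=e^{O(d)}$, and let $s_i=S_0/u_i$ be bounded away from $1$. Put $t_i=cs_i$. With $L=O(d)$ bits per item, one plus the optimal worst-case number of probed far items equals
\begin{equation}\label{eq:intro}
e^{o(d)}\Bigg(1+\sum_{i=1}^n\min\bigg\{\Big(1+\Gamma\,\frac{(s_i-t_i)^2}{(1-s_it_i)^2}\Big)^{-1},\ \Big(1-\Gamma\,\frac{(s_i-t_i)^2}{1-t_i^2}\Big)_+\bigg\}^{d/2}\Bigg),\qquad \Gamma=4^{L/d}-1
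\end{equation}
(Theorem~\ref{thm:code}). Here and below, $o(d)$ may have either sign. The two terms come from two different codes, and the optimal design changes at a critical code length. Theorem~\ref{thm:table} gives the corresponding formula when bucket lookups are charged and items may be stored many times. In both cases the optimum is attained by splitting the items into ranges and treating the ranges independently. Sharing buckets between ranges never improves the exponent.

The constructions use known ingredients, and our contribution is the matching lower bounds. They rest on one geometric inequality (Theorem~\ref{thm:main}). Let two subsets of the sphere have measures $\alpha^{d/2}$ and $\beta^{d/2}$. Let $\kappa(\tau)^{d/2}$ be the probability that a random pair with inner product about $\tau$ lies in their product. Then, in the limit $d\to\infty$,
\[
\log\Big(\sqrt{\alpha-\kappa(\tau)}+\sqrt{\beta-\kappa(\tau)}\Big)\quad\text{is $1$-Lipschitz as a function of }\artanh\tau .
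\]
Concentric caps give equality. As a further consequence, every Euclidean LSH with fixed approximation factor $\chi>1$ satisfies $1-p_2^{2/d}\le\chi^2(1-p_1^{2/d})+o(1)$, and this is tight (Theorem~\ref{thm:lsh}).

\section{Hashing for MIPS}

\subsection{Locality Sensitive Hashing and Norm Ranging}

A random pair of hash functions, one for items and one for queries, is a locality sensitive hash (LSH)~\cite{im,sl} if near pairs collide with probability at least $p_1$ and far pairs with probability at most $p_2$. {\sc simple-lsh}~\cite{ns} pads the items to a common norm and records the signs of random projections. {\sc range-lsh}~\cite{yan} does so within each norm range, and scores a bucket by its range and its Hamming distance to the query. Norm ranging has also been combined with other hash functions~\cite{yan2}. The following model contains these methods, with any number of tables and any score cutoff.

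\begin{definition}\label{def:index}
Given $S_0$, $c$ and the norms $u_1,\dots,u_n$, a \emph{norm-aware index} draws random maps $h_1,\dots,h_n,g$ from the unit sphere $\Sp$ to finite subsets of a countable set of buckets. Item $x_i$ is stored in the buckets $h_i(x_i/u_i)$, and the query probes the buckets $g(q)$. The index has \emph{recall} $r$ if $\mathbb P[h_i(x_i/u_i)\cap g(q)\neq\emptyset]\ge r$ for every $i$ and every near pair $(q,x_i)$ with $\|x_i\|=u_i$. Its \emph{far load} on an instance is
\[
\sum_{i:\ q^\top x_i\le cS_0}\E\,|h_i(x_i/u_i)\cap g(q)| .
\]
\end{definition}

All sets and maps are measurable. The model excludes hash functions learned from the directions of the items, such as those of~\cite{ar,alrw}. It also excludes probing rules that react to the contents of the buckets.

\subsection{Spherical Caps}

Write $\sigma$ for the uniform probability measure on $\Sp$, and put $\theta(\tau)=\artanh\tau$. For $-1<t<s<1$ let $\delta=\theta(s)-\theta(t)$, so that
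\[
e^{2\delta}=\frac{(1+s)(1-t)}{(1-s)(1+t)},\qquad \tanh\delta=\frac{s-t}{1-st},\qquad \sinh^2\delta=\frac{(s-t)^2}{(1-s^2)(1-t^2)} .
\]

A spherical filter~\cite{bdgl,laa} has a center $z\sim\sigma$ and thresholds $m_1,m_2\in[0,1)$. It accepts a unit item $x$ if $z^\top x\ge m_1$, and a query $q$ if $z^\top q\ge m_2$. Let $W_1,W_2$ be the probabilities of these events, and let $W(\tau)$ be their joint probability when $q^\top x=\tau$. Define
\begin{equation}\label{eq:k}
\begin{aligned}
k(\tau)&=\frac{(1-m_1^2)(1-m_2^2)-(\tau-m_1m_2)^2}{1-\tau^2}\\
&=1-m_1^2-\frac{(m_2-\tau m_1)^2}{1-\tau^2}=1-m_2^2-\frac{(m_1-\tau m_2)^2}{1-\tau^2}.
\end{aligned}
\end{equation}
We use the standard volume estimates~\cite{bdgl}, obtained by projecting $z$ onto the plane of $x$ and $q$. The function $W$ is nondecreasing, and $W_j^{2/d}\to1-m_j^2$ as $d\to\infty$. If $m_2\ge\tau m_1$ and $m_1\ge\tau m_2$, then $W(\tau)^{2/d}\to k(\tau)_+$. Under the same two conditions, \eqref{eq:k} gives
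\begin{equation}\label{eq:capdelta}
\sqrt{1-m_1^2-k(\tau)}+\sqrt{1-m_2^2-k(\tau)}=(m_1+m_2)\,e^{-\theta(\tau)} .
\end{equation}

\subsection{Earlier Lower Bounds}

O'Donnell, Wu and Zhou~\cite{owz} proved the optimal bound on $\log p_1/\log p_2$ for Hamming and Euclidean LSH when $p_2\ge2^{-o(d)}$. Christiani~\cite{chr} extended their method to filters, and later recorded the case of general near and far correlations on the hypercube as open~\cite{chr2}. Andoni et al.~\cite{alrw} proved tight trade-offs for random data with $d=\omega(\log n)$. The closest result to our Theorem~\ref{thm:table} is that of Kirshanova and Laarhoven~\cite{kl}, who showed that caps are optimal for uniformly random data with $d=\Theta(\log n)$.

For codes, Alon and Klartag~\cite{ak} determined the length needed to estimate inner products up to a constant factor. Pagh and Sivertsen~\cite{ps} determined the length of error-free threshold filters up to $O(d)$ bits. Ingber, Courtade and Weissman~\cite{icw} found exact exponents for independent Gaussian queries when no false negatives are allowed. A related problem with independent samples is distributed hypothesis testing, where Shimokawa, Han and Amari~\cite{sha} introduced quantization followed by random binning. Exact converses there include testing against conditional independence~\cite{rw} and against dependence~\cite{ww}.

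\section{A Comparison Inequality on the Sphere}

\subsection{Inner Product Profiles}

A bucket is described by the set $A\subseteq\Sp$ of directions stored in it and the set $B\subseteq\Sp$ of queries that probe it. Let $K_\tau(A,B)$ be the probability that $x\in A$ and $y\in B$, for a uniformly random pair of unit vectors with $x^\top y=\tau$. Then $K_\tau\le\min\{\sigma(A),\sigma(B)\}$, and
\begin{equation}\label{eq:mass}
\sigma(A)\sigma(B)=c_d\int_{-1}^1(1-\tau^2)^{(d-3)/2}K_\tau(A,B)\,d\tau,\qquad c_d=\Theta(\sqrt d).
\end{equation}

Consider pairs $(A_d,B_d)$ along a sequence of dimensions tending to infinity. Suppose that $\lim_d(\int_JK_\tau\,d\tau)^{2/d}$ exists for every open interval $J\subseteq(-1,1)$ with rational endpoints. By diagonalization, this holds on some subsequence. The \emph{profile} $\kappa(\tau)$ is the infimum of these limits over all such $J\ni\tau$. It is upper semicontinuous. For continuous $\phi>0$, compact $F\subset(-1,1)$ and open $G\subseteq(-1,1)$,
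\begin{equation}\label{eq:laplace}
\limsup_d\Big(\int_F\phi^{d/2}K_\tau\,d\tau\Big)^{2/d}\le\max_F\phi\kappa,\qquad
\liminf_d\Big(\int_G\phi^{d/2}K_\tau\,d\tau\Big)^{2/d}\ge\sup_G\phi\kappa .
\end{equation}
The first bound follows from a finite cover by short intervals, and the second by restricting to one short interval.

We want to limit how fast $\kappa$ can change. The usual approach replaces pairs of fixed inner product by pairs with independent, identically distributed coordinate pairs. Such a pair crosses any given threshold with probability $e^{-O(d)}$, which is not negligible here. That approach therefore sees only the concave envelope of $\log((1-\tau^2)\kappa(\tau))$, whereas we need the function itself. We first prove an entropy inequality for vectors coupled by a factor $e^{\lambda x^\top y}$. We then show that it applies at \emph{local} maxima of the tilted profile.

\subsection{An Entropy Inequality}

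In this section $h$ denotes differential entropy in nats, and $\mmse(X\mid V)=\E\|X-\E[X\mid V]\|^2$. Let $Z$ be a standard Gaussian vector in $\R^d$, independent of $(X,V)$. We use the I-MMSE identity~\cite{gsv},
\[
I(X;\sqrt{\gamma_0}X+Z\mid V)=\frac12\int_0^{\gamma_0}\mmse(X\mid V,\sqrt\gamma X+Z)\,d\gamma,
\]
and the conditional entropy power inequality~\cite{ek},
\[
e^{2h(\sqrt{\gamma_0}X+Z\mid V)/d}\ge\gamma_0\,e^{2h(X\mid V)/d}+2\pi e .
\]
The next lemma is a relative of Courtade's strong entropy power inequality~\cite{cou}. The device of revealing a Gaussian observation that makes two variables independent goes back to Ozarow~\cite{oz}; see also~\cite{rw}.

\begin{lemma}\label{lem:entropy}
Let $X,Y$ be bounded random vectors in $\R^d$ whose conditional density given a random variable $V$ has the form $f_V(x)g_V(y)e^{\lambda x^\top y}$, for a fixed $\lambda\in\R$. Let $a,b>0$ and a $2\times2$ matrix $\Sigma\succ0$ satisfy
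\[
h(X\mid Y,V)\ge\frac d2\log\frac{2\pi e}a,\qquad h(Y\mid X,V)\ge\frac d2\log\frac{2\pi e}b,
\]
and $\E\|z_1X+z_2Y\|^2\le d\,z^\top\Sigma z$ for all $z\in\R^2$. Then
\[
P:=\begin{pmatrix}a&-\lambda\\-\lambda&b\end{pmatrix}\succeq\Sigma^{-1}.
\]
\end{lemma}

\begin{proof}
If $\lambda=0$, then $X$ and $Y$ are independent given $V$. Since Gaussians maximize entropy for a given variance, $z^\top\Sigma z\ge z_1^2/a+z_2^2/b$, which is the claim.

Let $\lambda\ne0$ and suppose that the claim fails. For some $\epsilon>0$, the matrix $P_0=P+\epsilon I$ satisfies $P_0\succeq\Sigma^{-1}$ and $P_0v=\Sigma^{-1}v$ for some $v\neq0$. Put $a_0=a+\epsilon$ and $b_0=b+\epsilon$. As $P_0\succ0$, we have $a_0b_0>\lambda^2$. Define
\[
e_X(\gamma)=\tfrac1d\mmse(X\mid Y,V,\sqrt\gamma X+Z),\qquad D_X(\gamma)=e_X(\gamma)-\frac1{a_0+\gamma},
\]
and define $e_Y,D_Y$ symmetrically with $b_0$. The two quoted facts give
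\begin{equation}\label{eq:partial}
\int_0^{\gamma_0}D_X\ge\log\frac{1+\gamma_0/a}{1+\gamma_0/a_0}\ge0\qquad\text{for all }\gamma_0\ge0 .
\end{equation}
Since $e_X$ is bounded and $e_X(\gamma)\le1/\gamma$, the positive part of $D_X$ is integrable on $(0,\infty)$. By \eqref{eq:partial}, so is the negative part, and $\int_0^\infty D_X\ge\log(a_0/a)>0$. The same statements hold for $D_Y$.

Fix $\gamma>0$. Put $\gamma'=\lambda^2/\gamma$ and $\xi=(\sqrt\gamma,\lambda/\sqrt\gamma)^\top$, and reveal $O=\xi_1X+\xi_2Y+Z$. The likelihood of $O$ contains the factor $e^{-\lambda x^\top y}$ and no other term involving both $x$ and $y$. Hence $X$ and $Y$ are independent given $(V,O)$. In particular,
\[
\mmse(X\mid V,O)=\mmse(X\mid Y,V,O)=d\,e_X(\gamma),\qquad \mmse(Y\mid V,O)=d\,e_Y(\gamma').
\]
The matrix $P_0+\xi\xi^\top$ is diagonal. Let
\[
z=(\Sigma^{-1}+\xi\xi^\top)v=(P_0+\xi\xi^\top)v=\big((a_0+\gamma)v_1,\ (b_0+\gamma')v_2\big)^\top .
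\]
Compare the optimal estimator of $z_1X+z_2Y$ from $(V,O)$ with the linear estimator $(\xi^\top v)O$. Since $z-(\xi^\top v)\xi=\Sigma^{-1}v$, we get
\[
z_1^2e_X(\gamma)+z_2^2e_Y(\gamma')\le v^\top\Sigma^{-1}v+(\xi^\top v)^2=(a_0+\gamma)v_1^2+(b_0+\gamma')v_2^2 .
\]
Equivalently, $v_1^2(a_0+\gamma)^2D_X(\gamma)+v_2^2(b_0+\gamma')^2D_Y(\gamma')\le0$. Divide by $(a_0+\gamma)^2$, integrate over $\gamma$, and change variables to $\gamma'$ in the second term:
\begin{equation}\label{eq:contr}
v_1^2\int_0^\infty D_X+v_2^2\int_0^\infty\omega\,D_Y\le0,\qquad \omega(\gamma')=\lambda^2\Big(\frac{b_0+\gamma'}{\lambda^2+a_0\gamma'}\Big)^2 .
\end{equation}
Because $a_0b_0>\lambda^2$, the weight $\omega$ is bounded and decreasing, with limit $\lambda^2/a_0^2>0$. Integration by parts and \eqref{eq:partial} for $D_Y$ give $\int\omega D_Y\ge(\lambda^2/a_0^2)\int D_Y>0$. Both integrals in \eqref{eq:contr} are thus positive, a contradiction.
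\end{proof}

\subsection{Local Maxima of the Profile}

For the rest of this section, $(A_d,B_d)$ has profile $\kappa$, and $\alpha,\beta$ are any real numbers with
\begin{equation}\label{eq:ab}
\alpha\ge\limsup_d\sigma(A_d)^{2/d},\qquad\beta\ge\limsup_d\sigma(B_d)^{2/d}.
\end{equation}
Thus $\kappa\le\min\{\alpha,\beta\}$. The following proof conditions on a prefix of one vector and a suffix of the other, as in the converse technique of Csisz\'ar and K\"orner~\cite{ck}. We also condition on two rounded partial inner products. This removes the constraint on the total inner product from each block.

\begin{lemma}\label{lem:local}
Let $\lambda\in\R$, and let $\tau_*$ be a strict local maximizer of $e^{2\lambda\tau}(1-\tau^2)\kappa(\tau)$ with $\kappa(\tau_*)>0$. Then
\[
\big((1-\tau_*^2)\lambda-\tau_*\big)^2\le\Big(\frac\alpha{\kappa(\tau_*)}-1\Big)\Big(\frac\beta{\kappa(\tau_*)}-1\Big).
\]
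\end{lemma}

\begin{proof}
Put $U=(1-\tau_*^2)\kappa(\tau_*)$. Fix $\eta>0$ such that $\tau_*$ is the unique maximizer on $[\tau_*-5\eta,\tau_*+5\eta]\subset(-1,1)$.

\emph{Step 1: a law concentrated at $\tau_*$.} Let $\tilde A=\{\rho x:x\in A_d,\ \sqrt d-1\le\rho\le\sqrt d\}$, and define $\tilde B$ likewise. The full shell has volume $(2\pi e+o(1))^{d/2}$. On the shell, $T=x^\top y/d$ differs from the cosine of $x$ and $y$ by at most $2/\sqrt d$. Let $(X,Y)$ have density
\begin{equation}\label{eq:gibbs}
\mathcal Z^{-1}\,\mathbf 1_{\tilde A}(x)\,\mathbf 1_{\tilde B}(y)\,e^{\lambda x^\top y}\,\mathbf 1\{|T-\tau_*|\le4\eta\}.
\end{equation}
The cosine of two independent uniform directions has the density in \eqref{eq:mass}, so \eqref{eq:laplace} gives $\mathcal Z^{2/d}\to(2\pi e)^2e^{2\lambda\tau_*}U$. By upper semicontinuity, the part of the window outside any fixed neighborhood of $\tau_*$ has a strictly smaller exponent. Hence $T\to\tau_*$ in probability.

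A uniformly random rotation maps any fixed point of the shell into $\{\|x\|_\infty\le\log d\}$ with probability $1-o(1)$. Apply a suitable common rotation to both sets, and delete from $\tilde A$ the points outside this cube. This changes $\mathcal Z$ by a factor $1-o(1)$ and preserves the convergence of $T$. We keep the notation \eqref{eq:gibbs} for the resulting law.

The density and its support are bounded, so all entropies below are finite. We have $h(X,Y)=\log\mathcal Z-\lambda d\,\E T$. Also $h(X)\le\log\mathrm{vol}(\tilde A)$ and $h(Y)\le\log\mathrm{vol}(\tilde B)$. Therefore
\begin{equation}\label{eq:cond}
h(X\mid Y)\ge\frac d2\log\frac{2\pi eU}\beta-o(d),\qquad h(Y\mid X)\ge\frac d2\log\frac{2\pi eU}\alpha-o(d).
\end{equation}

\emph{Step 2: removing the window.} Split the coordinates into $O(\sqrt d)$ consecutive blocks of sizes $d_j=O(\sqrt d)$, and write $X_j,Y_j$ for the blocks. On $\tilde A\times\tilde B$ we have $|x_j^\top y_j|\le\sqrt{d_j}\,(\log d)\sqrt d=o(d)$. Let $T_j^-$ and $T_j^+$ be $X_{<j}^\top Y_{<j}/d$ and $X_{>j}^\top Y_{>j}/d$, each rounded to the nearest multiple of $\eta$. For large $d$,
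\[
|T-T_j^--T_j^+|\le3\eta/2\qquad\text{everywhere on }\tilde A\times\tilde B.
\]
Put $V_j=(Y_{<j},X_{>j},T_j^-,T_j^+)$, and call $V_j$ \emph{good} if $|T_j^-+T_j^+-\tau_*|\le2\eta$. Every $V_j$ is good outside the event $\mathcal B=\{|T-\tau_*|>\eta/2\}$, which has probability $o(1)$.

Condition on a good value of $V_j$. The last indicator in \eqref{eq:gibbs} is then identically $1$. The constraints $x\in\tilde A$ and $T_j^-=\text{const}$ involve only the free variables $x_{\le j}$. The constraints $y\in\tilde B$ and $T_j^+=\text{const}$ involve only the free variables $y_{\ge j}$. In $e^{\lambda x^\top y}$, these two groups interact only through $x_j^\top y_j$. Integrating out $x_{<j}$ and $y_{>j}$ shows that $(X_j,Y_j)$ has a conditional density of exactly the form $f(x_j)g(y_j)e^{\lambda x_j^\top y_j}$.

The pair $(T_j^-,T_j^+)$ takes $O(1)$ values. By the chain rule,
\begin{equation}\label{eq:chain}
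\begin{aligned}
h(X\mid Y)&=\sum_jh(X_j\mid Y,X_{>j})\le\sum_jh(X_j\mid Y_{\le j},X_{>j})\le\sum_jh(X_j\mid Y_j,V_j)+O(\sqrt d),\\
h(Y\mid X)&=\sum_jh(Y_j\mid X,Y_{<j})\le\sum_jh(Y_j\mid X_{\ge j},Y_{<j})\le\sum_jh(Y_j\mid X_j,V_j)+O(\sqrt d).
\end{aligned}
\end{equation}

\emph{Step 3: applying Lemma~\ref{lem:entropy}.} When $V_j$ is not good, replace the conditional law of $(X_j,Y_j)$ by the law with density proportional to $e^{\lambda x_j^\top y_j}$ on $[0,1]^{2d_j}$. A vector $\Xi\in\R^{d_j}$ has entropy at most $\frac{d_j}2\log2\pi+\frac12\E\|\Xi\|^2$. Since $\|X\|^2,\|Y\|^2\le d$, the discarded values contribute at most $O(d\,\mathbb P[\mathcal B])=o(d)$ to each of the final sums in \eqref{eq:chain}. The replacement law has conditional entropies and second moments of absolute value $O(d_j)$. So the replacement lowers these sums by at most $o(d)$, and raises $\sum_j\E\|z_1X_j+z_2Y_j\|^2$ by at most $o(d)\|z\|^2$.

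Now draw the modified triples $(V_j,X_j,Y_j)$ independently for different $j$, and concatenate them. The result has the conditional density required by Lemma~\ref{lem:entropy}, and its conditional entropies and second moments add over blocks. By \eqref{eq:cond}, \eqref{eq:chain} and $\E T\to\tau_*$, the lemma applies with
\[
a=\beta/U+o(1),\qquad b=\alpha/U+o(1),\qquad\Sigma=\begin{pmatrix}1&\tau_*\\\tau_*&1\end{pmatrix}+o(1)I .
\]
In the limit, $\det(P-\Sigma^{-1})\ge0$ reads
\[
\Big(\lambda-\frac{\tau_*}{1-\tau_*^2}\Big)^2\le\Big(\frac\beta U-\frac1{1-\tau_*^2}\Big)\Big(\frac\alpha U-\frac1{1-\tau_*^2}\Big).
\]
Multiplying by $(1-\tau_*^2)^2$ proves the lemma.
\end{proof}

\subsection{The Inequality}

The profile need not be differentiable. We therefore touch it with a smooth function, as in the theory of viscosity solutions~\cite{cl}.

\begin{theorem}\label{thm:main}
Let $(A_d,B_d)$ have profile $\kappa$, let $\alpha,\beta$ satisfy \eqref{eq:ab}, and put $\Delta(\tau)=\sqrt{\alpha-\kappa(\tau)}+\sqrt{\beta-\kappa(\tau)}$. Then for all $s,t\in(-1,1)$,
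\[
\Delta(t)\le e^{|\theta(s)-\theta(t)|}\,\Delta(s).
\]
\end{theorem}

\begin{proof}
Replacing $B_d$ by $-B_d$ reflects the profile, so we may assume $t<s$. Suppose that $e^{\theta(t)}\Delta(t)>e^{\theta(s)}\Delta(s)$. Put $\alpha'=\alpha+\epsilon$, $\beta'=\beta+\epsilon$ and $H(y)=\sqrt{\alpha'-y}+\sqrt{\beta'-y}$, which is strictly decreasing. For small $\epsilon>0$ there is a constant $D$ with
\[
e^{\theta(s)}H(\kappa(s))<D<e^{\theta(t)}H(\kappa(t)).
\]
Define $\varphi$ on $[t,s']$ by $H(\varphi(\tau))=De^{-\theta(\tau)}$, where $s'\in(s,1)$ is the point at which $\varphi$ reaches $\min\{\alpha,\beta\}+\epsilon/2$. Then $\varphi$ is increasing, and
\[
\varphi(t)>\kappa(t)\ge0,\qquad\varphi(s)<\kappa(s),\qquad\varphi(s')>\kappa(s').
\]
So the upper semicontinuous function $\kappa/\varphi$ attains its maximum on $[t,s']$ at an interior point $\tau_*$, and $\kappa(\tau_*)>\varphi(\tau_*)>0$.

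Solving for $\varphi$ gives
\[
G(\tau):=(1-\tau^2)\varphi(\tau)=\frac{\alpha'+\beta'}2(1-\tau^2)-\frac{D^2}4(1-\tau)^2-\frac{(\alpha-\beta)^2}{4D^2}(1+\tau)^2 .
\]
This is a strictly concave quadratic, positive on $[t,s']$, so $\log G$ is strictly concave there. With $\lambda=-G'(\tau_*)/(2G(\tau_*))$, the point $\tau_*$ is the unique maximizer of $e^{2\lambda\tau}G(\tau)$ on $[t,s']$. It is therefore also the unique maximizer there of
\[
(\kappa/\varphi)\,e^{2\lambda\tau}G=e^{2\lambda\tau}(1-\tau^2)\kappa .
\]
By Lemma~\ref{lem:local}, at $\tau=\tau_*$,
\begin{equation}\label{eq:strict}
\big((1-\tau^2)\lambda-\tau\big)^2\le(\alpha/\kappa-1)(\beta/\kappa-1)<(\alpha'/\varphi-1)(\beta'/\varphi-1).
\end{equation}
The definition of $\lambda$ gives $(1-\tau^2)\lambda-\tau=-(1-\tau^2)\varphi'/(2\varphi)$ at this point. Differentiating $\log H(\varphi)=\log D-\theta$ gives $(1-\tau^2)\varphi'=2\sqrt{(\alpha'-\varphi)(\beta'-\varphi)}$. So the two ends of \eqref{eq:strict} are equal, a contradiction.
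\end{proof}

The theorem assumes nothing about the shape of the sets. It implies that every profile is continuous and that $e^{\theta}\Delta$ is nondecreasing. By \eqref{eq:capdelta}, $e^\theta\Delta$ is constant for concentric caps on the range where $k>0$, $m_2\ge\tau m_1$ and $m_1\ge\tau m_2$. The inequality is therefore sharp.

\section{Optimality of Norm Ranging}\label{sec:opt}

Throughout this section we fix $c,r\in(0,1)$ and $\zeta,C>0$, and assume
\begin{equation}\label{eq:assume}
1\le n\le e^{Cd},\qquad u_i\ge(1+\zeta)S_0\quad\text{for all }i .
\end{equation}
The $o(d)$ terms are uniform over all other parameters. There is no upper limit on the norms. Items of norm below $S_0$ are never near and can be discarded, so the second condition excludes only a thin range of norms. Recall that $s_i=S_0/u_i$ and $t_i=cs_i$.

\subsection{One Norm Range}

For $\mu,\nu\ge1$ define
\[
\Psi(\mu,\nu;s,t)=\Big(\mu-\big(\sqrt{\mu-1}\,\cosh\delta+\sqrt{\nu-1}\,\sinh\delta\big)^2\Big)_+ .
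\]
This is a continuous function with values in $[0,1]$, equal to $1$ when $s=t$. For $w\in[0,1]$, solving the equality case shows that
\begin{equation}\label{eq:psi}
w\ge\Psi(\mu,\nu;s,t)\iff\sqrt{\mu-w}+\sqrt{\nu-w}\le e^\delta\big(\sqrt{\mu-1}+\sqrt{\nu-1}\big).
\end{equation}
The next two lemmas identify $\Psi^{d/2}$ as the least possible number of collisions with a far item, when items occupy $\mu^{d/2}$ buckets and queries probe $\nu^{d/2}$ buckets. The first is the cap construction of~\cite{bdgl,laa}.

\begin{lemma}\label{lem:upper}
Fix $0<t<s<1$, $\mu\ge1$, $\nu>1$ and $\epsilon>0$. For large $d$ there is a random table for unit vectors with the following properties. Every item occupies at most $\mu^{d/2}$ buckets, and every query probes at most $(\nu+\epsilon)^{d/2}$ buckets in expectation. A pair with cosine at least $s$ shares a bucket with probability at least $r$. A pair with cosine at most $t$ shares at most $(\Psi(\mu,\nu;s,t)+\epsilon)^{d/2}$ buckets in expectation.
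\end{lemma}

\begin{proof}
For $\rho>0$, define $m_1,m_2>0$ by $m_2-sm_1=\rho\sqrt{\mu-1}$ and $m_1-sm_2=\rho\sqrt{\nu-1}$. By \eqref{eq:k}, $1-k(s)$ is a positive multiple of $\rho^2$, so we can choose $\rho$ with $\rho^2=(1-s^2)k(s)$. Then $1-m_1^2=\mu k(s)$ and $1-m_2^2=\nu k(s)$. Equation \eqref{eq:capdelta} at $s$ and at $t$ gives $k(t)_+/k(s)=\Psi$.

Use the item threshold $m_1$ and a query threshold $m_2'$ slightly below $m_2$, and let $W_1,W_2,W$ refer to these thresholds. Draw $M=\lceil d/W(s)\rceil$ independent centers. Store an item at the first $\lfloor\mu^{d/2}\rfloor$ centers that accept it, or at all of them if there are fewer. A query probes every center that accepts it. The expected number of probes is $MW_2$, and a far pair shares at most $MW(t)$ buckets in expectation. Both satisfy the stated bounds if $m_2'$ is close enough to $m_2$.

For a near pair, extend the sequence of centers indefinitely and consider the first center that accepts both vectors. This shows that the failure probability is at most
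\[
e^{-d}+\big(1-W(s)/W_1\big)^{\lfloor\mu^{d/2}\rfloor}.
\]
If $\mu>1$, lowering the query threshold makes $\lim(W(s)/W_1)^{2/d}$ strictly larger than $1/\mu$. If $\mu=1$, then $m_2'<sm_1$. Given $z^\top x\ge m_1$ and $q^\top x=s$, the value $z^\top q$ tends to $sm_1$ in probability, so $W(s)/W_1\to1$. In both cases the failure probability tends to $0$.
\end{proof}

\begin{lemma}\label{lem:lower}
Fix $-1<t<s<1$, $\mu,\nu\ge1$ and $w>0$. Suppose that for infinitely many $d$ there is a random countable family of pairs $(A_j,B_j)$ such that $f(\tau)=\E\sum_jK_\tau(A_j,B_j)$ satisfies
\begin{equation}\label{eq:f}
f(\tau)\ge r\ \text{ for }\tau\ge s,\qquad f(\tau)\le w^{d/2}\ \text{ for }\tau\le t .
\end{equation}
If also $\E\sum_j\sigma(A_j)\le\mu^{d/2}$ and $\E\sum_j\sigma(B_j)\le\nu^{d/2}$, then $w\ge\Psi(\mu,\nu;s,t)$.
\end{lemma}

\begin{proof}
We may assume $w\le1$. For a pair $(A,B)$, let $N$ be the average of $K_\tau$ over $[s,s+1/d]$, and let $F=\int_{-1}^tK_\tau\,d\tau$. Summed over the family, $N$ has expectation at least $r$, while the bracket below has expectation at most $4$. Hence some pair has $N>0$ and
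\begin{equation}\label{eq:select}
N\ge\frac r5\left[\frac{\sigma(A)}{\mu^{d/2}}+\frac{\sigma(B)}{\nu^{d/2}}+\frac F{w^{d/2}}\right].
\end{equation}
By \eqref{eq:mass} and \eqref{eq:select}, $N\le e^{O(d)}\sigma(A)\sigma(B)\le e^{O(d)}N^2$, so $N\ge e^{-O(d)}$. Pass to a subsequence on which the selected pairs have a profile $\kappa$ and $N^{2/d}\to\kappa_0>0$. Then $\kappa(s)\ge\kappa_0$. Also $\kappa(\tau)\le w\kappa_0$ for $\tau<t$, and by continuity for $\tau=t$. The numbers $\alpha=\mu\kappa_0$ and $\beta=\nu\kappa_0$ satisfy \eqref{eq:ab}. Theorem~\ref{thm:main}, divided by $\sqrt{\kappa_0}$, now gives the right side of \eqref{eq:psi}.
\end{proof}

\subsection{Space and Query Cost}

The \emph{query cost} of an index is the supremum of $\E|g(q)|$ plus the far load, over all queries and all datasets with the given norms. Give item $i$ a budget $R_i$, meaning that $\E|h_i(x)|\le R_i$ for all $x$. Algorithms~\ref{alg:build} and~\ref{alg:query} apply the partitioning idea of Yan et al.\ to the tables of Lemma~\ref{lem:upper}.

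\begin{algorithm}[ht]
\caption{Norm Ranging with Caps: Index Building}\label{alg:build}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} items, budgets $R_i$, a parameter $\nu>1$, and small constants $\epsilon_2\ll\epsilon_1$
\STATE Put all items with $s_i<\epsilon_1$ into one special bucket;
\STATE Group the other items by the cell containing $(s_i,R_i^{2/d})$ in a grid of mesh $\epsilon_2$ on $[\epsilon_1,\frac1{1+\zeta}]\times[1,e^{2C}]$;
\FOR{each cell $[s,\bar s]\times[\mu,\bar\mu]$}
\STATE Insert the directions of its items into the table of Lemma~\ref{lem:upper} for $(\mu,\nu;s,c\bar s)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Norm Ranging with Caps: Query Processing}\label{alg:query}
\begin{algorithmic}[1]
\STATE Probe the special bucket and, in each table, the centers that accept $q$;
\STATE Return the best item found.
\end{algorithmic}
\end{algorithm}

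\begin{theorem}\label{thm:table}
Assume \eqref{eq:assume} and $1\le R_i\le e^{Cd}$. The infimum of the query cost over norm-aware indexes with recall $r$ and budgets $R_i$ is
\begin{equation}\label{eq:table}
e^{o(d)}\,\min_{\nu\ge1}\Big\{\nu^{d/2}+\sum_{i=1}^n\Psi\big(R_i^{2/d},\nu;s_i,t_i\big)^{d/2}\Big\}.
\end{equation}
For every $\epsilon>0$ and large $d$, Algorithm~\ref{alg:build} with a constant number of groups is within a factor $e^{\epsilon d}$ of this value.
\end{theorem}

\begin{proof}
Write $\Psi_i$ for the $i$th value of $\Psi$. The choice $\nu=1$ shows that the minimum is at most $n+1$. We may therefore restrict to $\nu^{d/2}\le n+1$, so all parameters lie in a fixed compact set. Changing each $\Psi_i$ and $\nu^{}$ by a small additive $\epsilon$ in the braces changes their value by a factor $e^{O(\epsilon d)+O(1)}$. Indeed, the terms with $\Psi_i\le e^{-2C}/2$ sum to at most $1$ before and after the change, and every other term changes by a factor $e^{O(\epsilon d)}$.

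For the upper bound, round the optimal $\nu$ up to a fine grid in $(1,\infty)$ and run Algorithm~\ref{alg:build}. Only finitely many parameter choices occur, so Lemma~\ref{lem:upper} applies to all of them for large $d$. By uniform continuity of $\Psi$, each far item contributes at most $(\Psi_i+\epsilon)^{d/2}$ once $\epsilon_1,\epsilon_2$ and the error in the lemma are small enough. This includes the special bucket, whose items have $\Psi_i\ge1-\epsilon$. The query probes $O((\nu+\epsilon)^{d/2})$ buckets in expectation.

For the lower bound, take any index, and let $Q$ be the average of $\E|g(q)|$ over $q\sim\sigma$. Then $Q\ge r$. If $Q>n+1$ we are done. Otherwise put $\nu=\max\{1,Q\}^{2/d}$. For item $i$, let $A_j=\{x:j\in h_i(x)\}$ and $B_j=\{q:j\in g(q)\}$, and let $f_i$ be the function $f$ of Lemma~\ref{lem:lower} for this family. We claim that for each $\epsilon>0$ and all large $d$, every $i$ has some $\tau_i\le t_i$ with
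\begin{equation}\label{eq:item}
f_i(\tau_i)\ge(\Psi_i-\epsilon)_+^{d/2}.
\end{equation}
If not, take a sequence of counterexamples with $(s_i,R_i^{2/d},\nu)\to(s,\mu,\nu_0)$, and put $w=\Psi(\mu,\nu_0;s,cs)-\epsilon/2>0$. Lemma~\ref{lem:lower} applies to this $w$, to any parameters slightly larger than $s,\mu,\nu_0$, and to any $t$ slightly smaller than $cs$. Its conclusion contradicts the continuity of $\Psi$.

Finally, draw $q\sim\sigma$, and draw each $x_i$ uniformly among the vectors of norm $u_i$ with cosine $\tau_i$ to $q$. All items are far, and the average cost is $Q+\sum_if_i(\tau_i)$. By \eqref{eq:item}, this proves the lower bound.
\end{proof}

Minimizing \eqref{eq:table} subject to a bound on $\sum_iR_i$ gives the best way to divide a total budget among the norms. The single-table multi-probe setting of Yan et al.\ is $R_i=1$, where
\[
\Psi(1,\nu;s,t)=\big(1-(\nu-1)\sinh^2\delta\big)_+ .
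\]

\subsection{Code Length and Probed Items}

An \emph{$L$-bit code} is a norm-aware index whose buckets are the strings in $\{0,1\}^L$ and which stores each item in exactly one bucket. The query may select buckets by any rule at no charge. Only probed items count, as in the experiments of Yan et al. Define
\[
\Phi(\Gamma;s,t)=\min\bigg\{\frac1{1+\Gamma\tanh^2\delta},\ \Big(1-\Gamma\,\frac{(s-t)^2}{1-t^2}\Big)_+\bigg\}.
\]

\begin{theorem}\label{thm:code}
Assume \eqref{eq:assume} and $L\le Cd$, and put $\Gamma=4^{L/d}-1$. Let $\mathcal N$ be the infimum, over $L$-bit codes with recall $r$, of the worst-case far load for the given norms. Then
\[
1+\mathcal N=e^{o(d)}\Big(1+\sum_{i=1}^n\Phi(\Gamma;s_i,t_i)^{d/2}\Big).
\]
For every $\epsilon>0$ and large $d$, this is attained within a factor $e^{\epsilon d}$ by a code that spends $O(1)$ bits on the norm range and the rest on the direction.
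\end{theorem}

\begin{proof}
We prove matching bounds for fixed thresholds and fixed $\Gamma>0$, and then pass to the dataset.

\emph{Upper bound.} Let $0<t<s<1$, and use Lemma~\ref{lem:upper} with $\mu=1$. An item that is accepted by no center receives a reserved string that is never probed. There are two codes.

The first records the index of the item's center. Take $\nu=1+\Gamma(1-s^2)$. Then $m_2=sm_1$, $m_1^2=\Gamma/(1+\Gamma)$ and $M^{2/d}\to1+\Gamma$. So the index fits into $L+o(d)$ bits, and $\Psi(1,\nu;s,t)$ is the second term of $\Phi$.

The second records a uniformly random $L$-bit hash of that index, as in~\cite{sha}. The query probes the hash values of the centers that accept it. A far item is probed with probability at most
\[
(\Psi(1,\nu;s,t)+\epsilon)^{d/2}+2^{-L}(\nu+\epsilon)^{d/2}.
\]
For $\nu=(1+\Gamma)/(1+\Gamma\tanh^2\delta)$, both $\Psi(1,\nu;s,t)$ and $\nu/(1+\Gamma)$ equal the first term of $\Phi$. In either code, decreasing $\Gamma$ slightly makes room for $o(d)$ further bits.

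\emph{Lower bound.} Let $-1<t<s<1$, $s>0$ and $0<w\le1$. Suppose that, for infinitely many $d$, \eqref{eq:f} holds for a random family of at most $(1+\Gamma)^{d/2}$ pairs whose sets $A_j$ partition the sphere. We show that $w\ge\Phi(\Gamma;s,t)$. As in \eqref{eq:select}, some pair satisfies
\[
\sigma(A)\ge N\ge\frac r5\left[\sigma(A)+(1+\Gamma)^{-d/2}+\frac F{w^{d/2}}\right].
\]
Pass to a subsequence with a profile $\kappa$ on which $\sigma(A)^{2/d}\to\alpha$ and $\sigma(B)^{2/d}\to\beta$. Then
\begin{equation}\label{eq:cell}
\frac1{1+\Gamma}\le\alpha=\kappa(s)\le\beta\le1,\qquad\kappa(\tau)\le w\alpha\ \text{ for }\tau\le t .
\end{equation}
Since $\alpha\beta>0$, small neighborhoods of $\pm1$ contribute negligibly to \eqref{eq:mass}. By \eqref{eq:laplace}, there is a $\tau_0\in(-1,1)$ with
\begin{equation}\label{eq:top}
\max_\tau\,(1-\tau^2)\kappa(\tau)=(1-\tau_0^2)\kappa(\tau_0)=\alpha\beta .
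\end{equation}

\emph{Case 1: $\tau_0\le t$.} Here $\alpha\beta\le\kappa(\tau_0)\le w\alpha$, so $\beta/\alpha\le w(1+\Gamma)$. Theorem~\ref{thm:main}, \eqref{eq:cell} and \eqref{eq:psi} give
\[
w\ge\Psi(1,\beta/\alpha;s,t)\ge1-\big(w(1+\Gamma)-1\big)\sinh^2\delta .
\]
This rearranges to $w\ge1/(1+\Gamma\tanh^2\delta)$.

\emph{Case 2: $\tau_0>t$.} We compare with concentric caps of the same measures. Put $m_1=\sqrt{1-\alpha}$ and $m_2=\sqrt{1-\beta}\le m_1$, and define $k$ by \eqref{eq:k}. Identity \eqref{eq:capdelta} holds for every $\tau\le m_2$.

By \eqref{eq:top} and $\kappa\le\alpha$ we have $|\tau_0|\le m_2$. By \eqref{eq:top} and \eqref{eq:k} we have $\kappa(\tau_0)\ge k(\tau_0)$. Theorem~\ref{thm:main} therefore gives
\[
e^{\theta(t)}\Delta(t)\le e^{\theta(\tau_0)}\Delta(\tau_0)\le m_1+m_2 .
\]
Hence $\kappa(t)\ge k(t)$, and so
\begin{equation}\label{eq:case2}
\alpha(1-w)\le\frac{(m_2-tm_1)^2}{1-t^2},\qquad\text{where }m_2-tm_1\ge0 .
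\end{equation}
It remains to bound $m_2$. From $\kappa(s)=\alpha$ and \eqref{eq:top} we get $m_2\le s$. Thus $\tau_1=m_1m_2\le s$, and \eqref{eq:top} gives $\kappa(\tau_1)\le k(\tau_1)$. By Theorem~\ref{thm:main} again,
\[
m_1+m_2\le e^{\theta(\tau_1)}\Delta(\tau_1)\le e^{\theta(s)}\Delta(s)=\sqrt{\frac{1+s}{1-s}\,(m_1^2-m_2^2)} .
\]
This implies $m_2\le sm_1$. Since $m_1^2/\alpha\le\Gamma$, inequality \eqref{eq:case2} yields $1-w\le\Gamma(s-t)^2/(1-t^2)$.

\emph{The dataset.} The function $\Phi$ is continuous, and it equals $1$ when $\Gamma=0$ or $s=t$. For the upper bound, probe everything if $\Gamma$ is close to $0$. Otherwise round $\Gamma$ down to a fine grid, group the items by $s_i$ as in Algorithm~\ref{alg:build}, and prefix the better of the two codes by the group number. The special bucket gets its own string. For the lower bound, the compactness argument for \eqref{eq:item} gives $\tau_i\le t_i$ with $f_i(\tau_i)\ge(\Phi(\Gamma;s_i,t_i)-\epsilon)_+^{d/2}$. The random instance and the treatment of the additive errors are the same as in Theorem~\ref{thm:table}.
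\end{proof}

With $t=cs$, the first term of $\Phi$ is strictly smaller than the second exactly when
\[
0<\Gamma<\frac{c\,(2-c-cs^2)}{(1-c)^2}.
\]
Below this code length, it is optimal to quantize more finely than the bits allow and then hash the result. Above it, plain quantization is optimal. No combination of the two improves the exponent.

\section{Numerical Comparison}

Table~\ref{tab} evaluates the limiting formulas; it does not report experiments. Each entry is the number $E$ such that a worst-case far item is probed with probability $2^{-(E+o(1))L}$ at constant recall. The sign code uses independent hyperplanes and a Hamming threshold, as {\sc range-lsh} does within a narrow range. Its exponent is the binary relative entropy, in bits, of $\arccos(s)/\pi$ with respect to $\arccos(t)/\pi$. In these examples the optimal exponent is four to seven times that of the sign code.

\begin{table}[ht]
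\centering
\caption{Exponent per code bit for $c=1/2$. The optimum is in bold.}\label{tab}
\begin{tabular}{ccccc}
\toprule
$S_0/\|x\|$ & $L/d$ & sign code & quantize & quantize and hash\\
\midrule
0.8 & 1/4 & 0.091 & 0.237 & \textbf{0.386}\\
0.8 & 1 & 0.091 & \textbf{0.611} & 0.514\\
0.4 & 1/4 & 0.013 & 0.050 & \textbf{0.056}\\
\bottomrule
\end{tabular}
\end{table}

\section{Extension to Spherical and Euclidean LSH}

Lemma~\ref{lem:lower} also determines the possible exponential rates of the two collision probabilities of an LSH.

\begin{theorem}\label{thm:lsh}
Fix $-1<t<s<1$ and $\chi>1$, and let $d\to\infty$.
\begin{enumerate}
\item Every LSH on $\Sp$, symmetric or asymmetric, for cosines at least $s$ versus at most $t$ satisfies
\[
1-p_2^{2/d}\le\frac{(1+s)(1-t)}{(1-s)(1+t)}\,\big(1-p_1^{2/d}\big)+o(1).
\]
\item Every LSH on $\R^d$, symmetric or asymmetric, for distances at most $1$ versus at least $\chi$ satisfies
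\[
1-p_2^{2/d}\le\chi^2\big(1-p_1^{2/d}\big)+o(1).
\]
\end{enumerate}
In both cases, for every limiting value of $p_1^{2/d}$ in $(0,1)$, a symmetric family attains the smallest nonnegative limit of $p_2^{2/d}$ that the bound allows.
\end{theorem}

\begin{proof}
Pass to a subsequence with $p_j^{2/d}\to P_j$. If $P_1=0$, there is nothing to prove. Otherwise take $\lceil1/p_1\rceil$ independent tables. Lemma~\ref{lem:lower} applies for all $\mu=\nu>1/P_1$ and $w>P_2/P_1$. Since $\Psi(\mu,\mu;s,t)\ge\mu-e^{2\delta}(\mu-1)$, we obtain $1-P_2\le e^{2\delta}(1-P_1)$.

For the Euclidean bound, restrict the family to a sphere on which distance $1$ corresponds to cosine $s$, for a fixed $s$ close to $1$. Then $1-t=\chi^2(1-s)$ and $e^{2\delta}=\chi^2(1+s)/(1+t)$. Apply the first part and let $s\to1$.

For tightness on the sphere, hash each point to the first random center that accepts it, with $m_1=m_2=m$. The collision probability is $W(\tau)/(2W_1-W(\tau))$. By \eqref{eq:k}, its $(2/d)$th power tends to $(1-\frac{m^2}{1-m^2}e^{-2\theta(\tau)})_+$. In $\R^d$, use ball carving~\cite{ai}: balls of radius $\rho$ arrive as a Poisson process in space and time, and each point is hashed to the first ball containing it. Two points at distance $\ell$ collide with probability equal to the volume of the intersection of their $\rho$-balls divided by that of the union. The $(2/d)$th power of this ratio tends to $(1-\ell^2/(4\rho^2))_+$. Varying $m$ and $\rho$ gives all the stated limits.
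\end{proof}

O'Donnell, Wu and Zhou~\cite{owz} pointed out that their bound can fail for very small $p_2$. For Euclidean space, Theorem~\ref{thm:lsh} gives its exact replacement on the exponential scale. Linearizing the second inequality near $p_1^{2/d}=p_2^{2/d}=1$ gives the familiar exponent $1/\chi^2$.

\section{Conclusions}

For $d=\Theta(\log n)$ and norms exceeding the threshold by a fixed factor, we determined the exact exponents of norm-aware hashing for MIPS, both for a given code length and for given space budgets. Norm ranging attains them once sign projections are replaced by caps. The lower bounds follow from a sharp comparison of two inner products for arbitrary subsets of the sphere. Three matters remain outside these results: the size of the $e^{o(d)}$ factor, the time needed to evaluate the hash functions, and indexes that are learned from the directions of the items.

\end{document}
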